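# Minimum Slack Corrects Errors: Recovering Linear Rewards from Corrupted Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Nasipuri, Ray Chowdhury and Roy (2026) enforce Pareto optimality and pairwise majority consistency by adding per-candidate slack of least $\ell_1$-norm to a linear reward. Only the linear part can be deployed, and they give no guarantee on its accuracy. We ask whether the slack corrects errors: if the majority follows a linear reward except on some arbitrarily misplaced candidates, does the linear part recover that reward? We show that it does. For $m$ candidates with Gaussian features, their program has angular error $O(1/m)$ even when an adversary misplaces a small constant fraction of the candidates. In contrast, a single profile of this kind forces constant error on every non-trivial monotone convex pairwise loss, including Bradley–Terry–Luce (BTL). The same profile defeats their own variant that penalizes violated pairs. We then treat many prompts with $q$ responses each, log-concave features in dimension $d$, and $k$ misplaced candidates. A zero-margin version of the program has error $O\big((d+k\log(em/k))/(mq)\big)$, and no rule can beat $(d+k)/(mq)$ by more than a constant. Guarantees from robust halfspace learning are of order $k/m$, so the dependence on $k$ improves by nearly the length of the lists.

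## 1 Introduction

A reward model is trained on rankings of some responses and then applied to others. In linear social choice (Ge et al., 2024), annotators are voters, prompt–response pairs are candidates, and rewards are linear in fixed features. Such a reward may be unable to follow the majority. Nasipuri et al. (2026) therefore give each candidate an additive slack, and minimize the total slack subject to the axioms.

The slack of an unseen response is undefined, so only the linear part of their solution is deployed. They observe that this part need not minimize the number of violated comparisons, and they add a penalty for each violated pair.

This work asks what minimizing slack does to the linear part. Suppose that annotators follow a linear reward on most responses, while some responses win or lose for unrelated reasons, such as flattery. Ideally, the slack would absorb these exceptions and leave the linear part intact. We prove that this happens, at the best possible rate. We also prove that the pairwise penalty destroys this property.

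### 1.1 The Slack Model (Nasipuri et al., 2026)

Let $\mathcal C$ be a set of $m$ candidates with features $x_a\in\mathbb R^d$, where $d\ge2$. The candidates are divided into *lists* of size $q\geq2$, one per prompt, and voters rank each list. The basic case is a single list, $q=m$.

Write $\mathcal U$ for the unanimous pairs and $\mathcal M$ for the strict majority pairs. The constraints are indexed by an acyclic set $\mathcal P$ with $\mathcal U\subseteq\mathcal P\subseteq\mathcal M$, where $\mathcal P=\mathcal M$ if $\mathcal M$ is acyclic. For a margin $\eta\ge0$, the slack needed by $\theta\in\mathbb R^d$ is

$$S_\eta(\theta)=\min\big\{\|\varepsilon\|_1:\ \langle\theta,x_a-x_b\rangle+\varepsilon_a-\varepsilon_b\ge\eta\ \text{ for all }(a,b)\in\mathcal P\big\}.$$

The two programs of Nasipuri et al. that we study are

$$(\mathsf{LP2})\ \min_{\|\theta\|_\infty\le1}S_\eta(\theta),\qquad(\mathsf{LP3})\ \min_{\|\theta\|_\infty\le1}S_\eta(\theta)+\lambda\sum_{(a,b)\in\mathcal P}\big(\eta-\langle\theta,x_a-x_b\rangle\big)_+.$$

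**Example 1.** Let candidates $1,\dots,m$ have linear rewards $1,\dots,m$, and let $\eta=1$. Suppose every voter reports $1\succ m\succ m-1\succ\dots\succ2$. The single slack $\varepsilon_1=m$ repairs the ranking. A pairwise loss charges the same misplaced candidate $m-1$ times.

### 1.2 Our Contributions

(i) For Gaussian features, $\mathsf{LP2}$ recovers the reward direction within $O(1/m)$, although a small constant fraction of the candidates is placed adversarially. The guarantee is stable under small perturbations of all the other rewards (Theorem 1).

(ii) On one such profile, $\mathsf{LP3}$, BTL and all other non-trivial monotone convex pairwise losses have error bounded away from zero (Theorem 2).

(iii) For every list length and every isotropic log-concave feature distribution, a zero-margin slack program has error $O\big((d+k\log(em/k))/(mq)\big)$ (Theorem 3).

(iv) Every rule, efficient or not, has error $\Omega((d+k)/(mq))$ (Theorem 4). Thus (i) is optimal up to a constant, and (iii) is optimal up to its logarithm.

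### 1.3 Related Work

Ge et al. (2024) show that convex pairwise losses violate the axioms. Nasipuri et al. (2026) bound the total slack and characterize when it vanishes. Programs with per-alternative errors also appear in decision analysis, as UTA and UTASTAR (Jacquet-Lagrèze and Siskos, 1982; Siskos and Yannacopoulos, 1985). LINMAP (Srinivasan and Shocker, 1973) uses per-pair errors and fixes the scale by a linear constraint, a device that we borrow. We know of no recovery guarantee for these programs under adversarial misplacement.

The closest idea is decoding by linear programming (Candès and Tao, 2005; Dwork et al., 2007; Karmalkar and Price, 2019), in which $\ell_1$ regression corrects a constant fraction of corrupted responses. We follow its strategy of comparing the gain on bad data with the loss on good data. Those results need numerical responses, whereas we observe only their order. For uncorrupted orderings of $m$ linear measurements, Nguyen et al. (2011) report squared error of order $m^{-4}$ in simulations. This agrees with the case $k=0$, $q=m$ of Theorem 3.

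One can also view comparisons as labeled examples for a halfspace. Misplacing $k$ candidates can corrupt a fraction of order $k/m$ of the comparisons. Efficient robust learners guarantee error proportional to the corrupted fraction (Awasthi et al., 2017; Diakonikolas et al., 2020). Diakonikolas et al. also defeat all convex losses with one distribution, by showing that gradients do not vanish in a cone. Theorem 2 uses this strategy, with corruptions that must form a ranking. For single-index models with an unknown monotone link, Wang et al. (2025) approximate the optimal squared loss within a constant factor. None of these error bounds tends to zero at a fixed corruption rate.

## 2 Nearly Linear Profiles

Fix a unit vector $u$ and put $y_a=\langle u,x_a\rangle$. We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line.

**Definition 1.** An acyclic set $\mathcal P$ of within-list pairs is *$(k,\xi)$-linear along $u$* if there is a set $B$ of at most $k$ candidates with the following property. Any two candidates of one list that lie outside $B$ are compared by $\mathcal P$, and $(a,b)\in\mathcal P$ implies $y_a\ge y_b-\xi$ for such candidates. Members of $B$ are *exceptional*, and the other candidates are *regular*.

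For example, the ranking by $y_a+\varepsilon_a$ is $(k,\xi)$-linear if all but $k$ of the slacks satisfy $|\varepsilon_a|\le\xi/2$. Our guarantees hold for all such $\mathcal P$ simultaneously, so the adversary may choose $\mathcal P$ after seeing the features.

We measure error by the angle $\angle(\theta,u)$, with $\angle(0,u)=\pi/2$. For standard Gaussian features and $\theta\neq0$, this is $\pi$ times the probability that $\theta$ misorders two fresh responses.

Write $a\to b$ if $\mathcal P$ has a directed path from $a$ to $b$, and let $\ell(a,b)$ be the length of the longest one. Give this pair the *weight*

$$W_\theta(a,b)=\eta\,\ell(a,b)-\langle\theta,x_a-x_b\rangle.$$

A *matching* is a possibly empty set of disjoint pairs $a\to b$.

**Lemma 1 (Slack is a matching).** *$S_\eta(\theta)$ equals the maximum total weight of a matching.*

Similar formulas are used in $L_1$ property testing (Berman et al., 2014). The point for us is that an exceptional candidate occurs in at most one matched pair. The proof and our probabilistic tools are in Appendix A.

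## 3 Error Correction via Linear Programming

In this section there is one list, and the features are independent standard Gaussian vectors. We take $\eta\le1/m^2$, the regime in which Nasipuri et al. obtain bounded total slack.

**Theorem 1 ($\mathsf{LP2}$ corrects errors).** *There is an absolute constant $\rho_0>0$ such that the following holds for $d\le\rho_0m$ and $0<\eta\le1/m^2$, with probability at least $1-Ce^{-cm}$. For every $\xi\ge0$ and every $\mathcal P$ that is $(\rho_0m,\xi)$-linear along $u$, every solution $\hat\theta$ of $\mathsf{LP2}$ satisfies*

$$\angle(\hat\theta,u)\le C\,(\xi+1/m).$$

*Proof sketch.* Write $\hat\theta=\alpha u+v$ with $v\perp u$. If $\|v\|$ is much larger than $\alpha(\xi+1/m)$, then $v$ reverses a linear number of disjoint regular pairs. This costs order $m\|v\|$. It must be offset on the pairs of large weight in an optimal matching for $\alpha u$, so it suffices to show that there are few such pairs.

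The difficulty is that the program shrinks $\alpha$ to make the exceptions cheaper, until the margin forces slack on regular candidates too. We show that the shrinking stops once a narrow window around the median is affected. Outside that window, a covering argument shows that exceptional candidates displace few regular ones. The full proof is in Appendix B.

**Comparison with pairwise losses.** Call $f:\mathbb R\to\mathbb R$ *admissible* if it is convex and non-increasing, with $\inf f<f(0)$. The BTL, hinge and exponential losses are admissible.

Take $d=2$, $x_a=(y_a,z_a)$ and $u=(1,0)$. Fix $0<\rho\le1/4$, and define $T$ by $\Pr[z_a>T]=\rho/2$. Let every voter rank the candidates with $z_a>T$ first, by decreasing $z_a$, and the others by decreasing $y_a$. If $z$ measures flattery, these voters put the most flattering responses on top and judge the rest on merit.

**Theorem 2 (Pairwise penalties do not correct errors).** *With probability tending to one as $m\to\infty$, this ranking $\mathcal P$ is $(\rho m,0)$-linear along $u$, and $\angle(\theta,u)\ge\rho/2000$ for each of the following:*

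1. *every minimizer of $\sum_{(a,b)\in\mathcal P}f(\langle\theta,x_a-x_b\rangle)$, over $\mathbb R^2$ or over the box $\|\theta\|_\infty\le1$, for every admissible $f$;*
2. *every solution of $\mathsf{LP3}$, for every $\eta>0$ and $\lambda\ge500/(\rho m)$.*

For $\rho\le\rho_0$, the error of $\mathsf{LP2}$ on the same profile is $O(1/m)$. Thus any fixed $\lambda>0$ increases the error by a factor of order at least $m$.

**Condorcet cycles.** Exceptional candidates may create cycles. A feedback arc set chosen by in-degree can then delete pairs of regular candidates, which Definition 1 does not allow. A different choice avoids this.

**Proposition 1 (Cycles cost a factor of three).** *Suppose that the number of voters is odd, and that $\mathcal M$ becomes acyclic and $(0,\xi)$-linear along $u$ after some unknown $k$ candidates are deleted. From the profile, one can compute in polynomial time a set $\mathcal P\subseteq\mathcal M$ that is $(3k,\xi)$-linear along $u$. It contains $\mathcal U$ and all arcs leaving a Condorcet winner, and it equals $\mathcal M$ if $\mathcal M$ is acyclic.*

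With this choice, the relaxed reward still satisfies Pareto optimality, pairwise majority consistency and Condorcet consistency.

## 4 Moving to the Optimal Rate

Preference data usually come in many short lists, and exceptions may be rare. We therefore ask:

> How accurately can a linear reward be recovered from lists of length $q$ with $k$ misplaced candidates?

The proofs for this section are in Appendix C.

### 4.1 A Zero-Margin Program

The margin in $\mathsf{LP2}$ rules out the solution $\theta=0$, $\varepsilon=0$. We replace it by a linear constraint. Order each list by any linear extension of $\mathcal P$. Set $s_a=1$ for its first $\lfloor q/2\rfloor$ members, $s_a=-1$ for its last $\lfloor q/2\rfloor$ members, and $s_a=0$ otherwise. With $w=\frac1m\sum_as_ax_a$, consider

$$(\mathsf{LP0})\qquad\min\ S_0(\theta)\quad\text{subject to}\quad\langle w,\theta\rangle=1.$$

This linear program has no tuning parameter and does not use $k$. An arbitrarily small change of the slack along the linear extension makes all its comparisons strict, without changing $\theta$.

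**Theorem 3 (Longer lists reduce the error).** *Let the features be independent samples from a log-concave distribution with mean zero and identity covariance. Let $t\ge1$, and suppose that $R:=d+k\log(em/k)+t\le cm$. With probability at least $1-Ce^{-t}$, for every $\mathcal P$ that is $(k,0)$-linear along $u$, the program $\mathsf{LP0}$ is feasible and each of its solutions satisfies*

$$\angle(\hat\theta,u)\le\frac{CR}{mq}.$$

Here $k\log(em/k)$ is read as zero when $k=0$.

### 4.2 A Lower Bound for All Rules

**Theorem 4 (The rates are tight).** *Let the features be standard Gaussian, with $d,k\le m$ and $0\le\xi\le1$. For every rule mapping the features and $\mathcal P$ to a vector $\hat\theta$, there is a unit vector $u$ with the following property. With probability at least $0.4$, some $\mathcal P$ that is $(k,\xi)$-linear along $u$ gives*

$$\angle(\hat\theta,u)\ge c\Big(\frac{d+k}{mq}+\xi\sqrt{k/m}\Big).$$

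Taking $q=m$ and $k=\lfloor\rho_0m\rfloor$ shows that both terms in Theorem 1 are necessary. For constant $t$, Theorem 3 is optimal up to a constant when $k$ is proportional to $m$, and also when $k\log(em/k)\le d$.

## 5 Discussion and Future Work

Per-candidate slack was introduced to satisfy axioms, but it also makes the deployed reward nearly optimally robust to misplaced candidates. Our results are theoretical. They do not conflict with the experiments favoring $\mathsf{LP3}$, which count violated training comparisons under other kinds of noise.

We have not optimized the constants, and the value of $\rho_0$ given by our proof is small. What is the exact tolerance of $\mathsf{LP2}$, the analogue of the threshold $0.239$ for $\ell_1$ regression (Dwork et al., 2007)? Our proof of Theorem 1 uses the fact that the Gaussian density has a single peak. What is the rate of $\mathsf{LP2}$ for a flat density? Finally, can an efficient rule remove the logarithm from Theorem 3?

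## A Deferred Proofs from Section 2

**Proof of Lemma 1.** Write $W=W_\theta$. Summing along longest paths shows that $\varepsilon$ is feasible exactly when $\varepsilon_a-\varepsilon_b\ge W(a,b)$ for all $a\to b$. Hence $\|\varepsilon\|_1$ is at least the weight of any matching.

For the converse, note that

$$W(a,b)+W(b,b')\le W(a,b')\qquad\text{whenever }a\to b\to b'.\tag{1}$$

Form a bipartite graph on two copies of $\mathcal C$, with an edge of weight $W(a,b)$ for each $a\to b$. By Egerváry's duality theorem, its maximum matching weight equals $\sum_a(p_a+p'_a)$ for some $p,p'\ge0$ satisfying $p_a+p'_b\ge W(a,b)$ on all edges.

A matching in this graph is a union of disjoint directed paths in $\mathcal C$. By (1), replacing each path by its two endpoints gives a matching in our sense of at least the same weight. Now set

$$\varepsilon_a=\max\Big\{-p'_a,\ \max_{b:\,a\to b}\big(W(a,b)-p'_b\big)\Big\}.$$

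By (1), $\varepsilon_a\ge W(a,b)+\varepsilon_b$ whenever $a\to b$, so $\varepsilon$ is feasible. Also $-p'_a\le\varepsilon_a\le p_a$, so $\|\varepsilon\|_1\le\sum_a(p_a+p'_a)$. ∎

In the next two lemmas the features are isotropic and log-concave, as in Theorem 3. We use three facts from Lovász and Vempala (2007), in which $C_0$ and $c_0$ are absolute constants:

- One-dimensional marginals have density at most $1$.
- They satisfy $\mathbb E\exp(|\langle v,x\rangle|/C_0)\le\exp(1)$ for unit $v$.
- Two-dimensional marginals have density at least $c_0>0$ on the centered disc of radius $1/9$.

Define

$$\Lambda(s)=\max_{|A|\le s}\ \max_{\|v\|=1}\ \sum_{a\in A}|\langle v,x_a\rangle|.$$

**Lemma 2 (Small sets have little influence).** *For $0\le s\le m$ and $t>0$, with probability at least $1-e^{-t}$, we have $\Lambda(s)\le C(d+s\log(em/s)+t)$.*

*Proof.* We may take $s$ to be a positive integer. For fixed $A$ of size $s$ and fixed $v$, the sum exceeds $C_0(s+z)$ with probability at most $e^{-z}$. Take a union bound over the at most $(em/s)^s$ sets and a $\frac12$-net of the sphere of size at most $5^d$. The maximum over the sphere is at most twice the maximum over the net. ∎

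**Lemma 3 (Every tilt reverses many close pairs).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0<h\le c_1$ and $N=m\min(1,qh)\ge Cd$. With probability at least $1-2e^{-cN}$, for every $v\perp u$ there are at least $c_1N$ disjoint within-list pairs $(a,b)$ with*

$$h<y_a-y_b\le4h,\qquad\langle v,x_b-x_a\rangle\ge c_1\|v\|.$$

*Proof.* Let $r=1/15$, $g=\min(h,1/q)$ and $j=\lceil h/g\rceil+1$. Cut $[-r,r)$ into half-open cells of length $g$, and group them into runs of $2j$ cells, discarding any remainder. In each run, couple cell $i$ with cell $i+j$ for $i\le j$. Points in coupled cells differ by more than $h$ and at most $4h$. A run has length at most $6h$, so for $h\le r/6$ there are at least $r/(2g)$ couples.

Each $y_a$ falls in a given cell with probability at least $2rc_0g$. By splitting a list into halves, we see that it occupies both cells of a given couple with probability at least $c(qg)^2$. Thus the expected number of occupied couples, summed over lists, is at least $cmqg=cN$.

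The occupation indicators are increasing functions of disjoint groups of multinomial counts. They are therefore negatively associated and obey Chernoff bounds (Dubhashi and Ranjan, 1998). With probability at least $1-e^{-cN}$, we can select $N'\ge cN$ disjoint pairs satisfying the first condition, looking only at the $y$-values.

Condition on these values. The selected differences $x_b-x_a$ are independent. For a unit $v\perp u$ and $|y|\le r$, each event $\pm\langle v,x\rangle\ge r/2$ has conditional probability at least $c_0r/2$. So each selected pair satisfies $\langle v,x_b-x_a\rangle\ge r$ with probability at least $(c_0r/2)^2$.

The Vapnik–Chervonenkis inequality holds for independent vectors that need not be identically distributed. With probability at least $1-e^{-t}$, it bounds the deviation of the empirical fraction from its mean by $C\sqrt{(d+t)/N'}$, simultaneously for all halfspaces. Take $t$ to be a small multiple of $N'$. This proves the claim on a countable dense set of directions, and hence for all directions, since the condition on $v$ is closed. ∎

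**Lemma 4 (Exchange inequality).** *Suppose that the conclusion of Lemma 3 holds, and that $\mathcal P$ is $(k,\xi)$-linear along $u$, with $\xi\le h$ and $k\le c_1N/2$. For $\theta=\beta u+v$ with $v\perp u$, put*

$$G(\theta)=\tfrac12c_1N\,\big(c_1\|v\|-4h\beta_+\big).$$

*(a) We have $S_\eta(\theta)\ge G(\theta)$.*

*(b) Suppose that an optimal matching for $\alpha u$ has at most $s$ pairs of weight greater than $\zeta\ge0$, where $k+2s\le c_1N/2$. Then*

$$S_\eta(\theta)\ge S_\eta(\alpha u)-\zeta m-\Lambda(2s)\,\|\theta-\alpha u\|+G(\theta).$$

*Proof.* A pair from Lemma 3 that avoids $B$ belongs to $\mathcal P$, because $y_a-y_b>\xi$. Its weight at $\theta$ is at least $c_1\|v\|-4h\beta_+$. At least $c_1N/2$ of these pairs avoid $B$. Lemma 1 gives (a), using these pairs if $G(\theta)>0$ and the empty matching otherwise.

For (b), keep only the matched pairs of weight greater than $\zeta$. This loses at most $\zeta m$. Moving from $\alpha u$ to $\theta$ changes their total weight by at most $\Lambda(2s)\|\theta-\alpha u\|$. At least $c_1N/2$ pairs from Lemma 3 avoid both $B$ and the pairs we kept. Add them if $G(\theta)>0$, and apply Lemma 1. ∎

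## B Deferred Proofs from Section 3

### Proof of Theorem 1

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, and let $\varphi_0=(2\pi)^{-1/2}$ be its maximum density. By Lemma 2, we can fix an absolute $\sigma\in(0,c_1/8]$ such that $\Lambda(2\sigma m)\le c_1^2m/4$ with probability at least $1-e^{-\sigma m}$ whenever $d\le\sigma m$. Set

$$\omega=\sigma/2,\qquad\delta=(1-e^{-\omega^2/8})/9,\qquad\tau=\sqrt{\delta/2}.$$

We choose $\rho_0$ last. In this proof, $o(1)$ denotes a quantity that becomes arbitrarily small when we take $\rho_0$ small and then $m$ large. By enlarging the constants in the theorem, we may assume that $m$ is large and that $\xi\le\rho_0$.

**The good event.** Let $L=\lceil9/\rho_0^2\rceil$. The following hold with probability at least $1-Ce^{-cm}$.

- **(E1)** $\Lambda(m)\le Cm$, $\Lambda(4\rho_0m)=o(1)m$, and $\Lambda(2\sigma m)\le c_1^2m/4$.
- **(E2)** The conclusion of Lemma 3 holds with $N=m$ for every $h=2^j/m\le c_1$, where $j\ge0$ is an integer.
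- **(E3)** At most $\sigma m/2$ candidates have $|y_a|<\omega$. At least $m/7$ have $y_a>1$, and at least $m/7$ have $y_a<-1$. At least $2\tau\varphi_0e^{-\tau^2/2}m$ have $|y_a|\le\tau$, and the sum of $|y_a|$ over all such candidates is at most $\varphi_0\tau^2m$.
- **(E4)** After deleting a set $B_0$ of at most $\rho_0m$ candidates, every interval $J$ contains at most $m\gamma(J)+2L$ of the remaining values $y_a$.

The first three follow from Lemmas 2 and 3 and Hoeffding's inequality.

For (E4), partition $\mathbb R$ into intervals of measure $L/m$, the last possibly smaller. Keep at most $L$ candidates in each. The expected number deleted from one interval is at most $\sqrt L$, by the variance bound for a binomial count. The expected total is therefore at most $2m/\sqrt L$. Changing one sample changes the total by at most one. By McDiarmid's inequality, the total is at most $3m/\sqrt L\le\rho_0m$ with probability at least $1-e^{-2m/L}$. Finally, $J$ meets at most $m\gamma(J)/L+2$ of the intervals.

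The rest of the proof is deterministic. Add $B_0$ to $B$, so that $|B|\le2\rho_0m$. Choose $h$ from (E2) with $\xi+1/m\le h\le2(\xi+1/m)$.

For any margin and any $\theta=\alpha u+v$ with $v\perp u$, Lemma 4(a) gives

$$\|v\|\le C\big(h\alpha_++S_\eta(\theta)/m\big).\tag{2}$$

Write $\alpha_-=\max(-\alpha,0)$. Matching at least $m/8$ regular candidates above $1$ with regular candidates below $-1$ gives the first inequality in

$$\tfrac14m\alpha_-\le S_\eta(\alpha u)\le S_\eta(\theta)+\Lambda(m)\|v\|\le C\big(S_\eta(\theta)+mh\alpha_+\big).\tag{3}$$

The constants in (2) and (3) do not depend on $\rho_0$. From now on, $\hat\theta=\alpha u+v$.

**Step 1: the box.** Suppose that $\|\hat\theta\|_\infty=1$. By Lemma 1, $S_\eta(\hat\theta)\le S_\eta(0)\le\eta m^2/2\le1/2$. Then (2) and (3) give $\|v\|+\alpha_-\le Ch(1+\alpha_+)$. Since $\|\hat\theta\|\ge1$ and $h=o(1)$, we get $\alpha\ge1/2$ and $\|v\|\le Ch\alpha$, as required.

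Otherwise $\hat\theta$ is interior to the box, so it minimizes the convex function $S_\eta$ over all of $\mathbb R^d$. Since $S_{t\eta}(t\theta)=tS_\eta(\theta)$ for $t>0$, we may rescale $\hat\theta$ and $\eta$ together so that $\eta=1/(\varphi_0m)$.

**Step 2: path lengths.** Fix a linear extension of $\mathcal P$. For regular $a\to b$, let $n(a,b)$ be the difference of their positions among the regular candidates. Let $\nu(a,b)$ count the exceptional candidates between them. Then $\ell(a,b)\le n(a,b)+\nu(a,b)$. We claim that

$$\eta\,n(a,b)\le\kappa_a(y_a-y_b)_++2\xi+2L\eta,\tag{4}$$

where $\kappa_a=1-3\delta$ if $|y_a|\ge\omega$, and $\kappa_a=1$ otherwise.

The regular candidates from $a$ to $b$ have values in $J=[y_b-\xi,y_a+\xi]$. By (E4), $\eta\,n(a,b)\le\gamma(J)/\varphi_0+2L\eta$. This proves (4) with $\kappa_a=1$, which also settles the case $y_a\le y_b$.

If $|y_a|\ge\omega$ and $y_a>y_b$, then at least a third of $[y_b,y_a]$ lies outside $(-\omega/2,\omega/2)$. The average density on $[y_b,y_a]$ is then at most $\varphi_0(2+e^{-\omega^2/8})/3=\varphi_0(1-3\delta)$. This proves the claim.

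**Step 3: the program does not shrink too far.** We show that $\alpha\ge1-\delta$.

Consider any matching at $\theta=u$. By (4), a regular pair has weight at most $3\xi+2L\eta+\eta|B|=o(1)$. The pairs meeting $B$ have total weight at most $|B|\eta m+\Lambda(2|B|)=o(1)m$. Thus

$$S_\eta(\hat\theta)\le S_\eta(u)=o(1)m.$$

We may assume that $\alpha\le1$. Then (3) gives $S_\eta(\alpha u)=o(1)m$ and $\alpha_-=o(1)$.

Let $n$ be the number of regular candidates with $|y_a|\le\tau$. Their relaxed rewards $\alpha y_a+\varepsilon_a$ must be $\eta$-separated, so the absolute values of these rewards sum to at least $\eta\lfloor n^2/4\rfloor$. By (E3),

$$S_\eta(\alpha u)\ge\eta\lfloor n^2/4\rfloor-|\alpha|\varphi_0\tau^2m\ge\varphi_0\tau^2m\big(e^{-\tau^2}-|\alpha|-o(1)\big).$$

Hence $|\alpha|\ge1-\delta/2-o(1)$. Together with $\alpha_-=o(1)$, this gives $\alpha\ge1-\delta$.

**Step 4: few pairs have large weight.** Call a regular candidate $a$ *crowded* if $\nu(a,b)>\delta\,n(a,b)$ for some regular $b$ below it.

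There are at most $|B|/\delta$ crowded candidates. To see this, take the highest crowded $a$ and a corresponding $b$. Charge the $n(a,b)$ regular candidates from $a$ down to, but excluding, $b$ to the $\nu(a,b)$ exceptional candidates between them. Repeat with the highest crowded candidate at or below $b$. These stretches are disjoint and contain every crowded candidate.

Now let $a\to b$ be regular, with $|y_a|\ge\omega$ and $a$ not crowded. Since $(1+\delta)(1-3\delta)\le1-\delta\le\alpha$, inequality (4) gives

$$W_{\alpha u}(a,b)\le(1+\delta)\eta\,n(a,b)-\alpha(y_a-y_b)\le(1+\delta)(2\xi+2L\eta)+\alpha\xi\le CL\alpha h.$$

Any matching has at most $|B|+|B|/\delta+\sigma m/2\le\sigma m$ other pairs.

Apply Lemma 4(b) with $s=\sigma m$ and $\zeta=CL\alpha h$. Since $S_\eta(\hat\theta)\le S_\eta(\alpha u)$, we obtain

$$0\ge-CL\alpha hm-\tfrac14c_1^2m\|v\|+\tfrac12c_1m\,(c_1\|v\|-4h\alpha).$$

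Thus $\|v\|/\alpha\le CLh$. Once $\rho_0$ is fixed, $L$ is an absolute constant. ∎

### Proof of Theorem 2

Let $B=\{a:z_a>T\}$. With probability tending to one, $|B|\le\rho m$, which gives the first assertion. We use three elementary facts: $T\ge1$, $\Pr[T<z\le T+1]\ge\rho/4$, and $\rho(T+2)\le2$.

Let $|\phi|\le\rho/1000$. The *margin* of $(a,b)\in\mathcal P$ is $\Delta y+\phi\Delta z$, where $\Delta y=y_a-y_b$ and $\Delta z=z_a-z_b$. A *$t$-set* is a subset of $\mathcal P$ containing every pair of margin less than $t$ and no pair of margin greater than $t$. Write $D(Q)=\sum_Q\Delta z$. By construction, every pair meeting $B$ has $\Delta z>0$.

**Claim.** With probability tending to one, simultaneously for all such $\phi$ and all $t\in\mathbb R$, every non-empty $t$-set has $D(Q)>0$. If $t\ge-1$, every $t$-set has $D(Q)\ge\rho m^2/400$.

*Case $t\ge-1$.* Consider the pairs with $T<z_a\le T+1$, $-1\le z_b\le0$ and $\Delta y<-2$. They have $\Delta z\ge1$ and margin less than $-1$. A given ordered pair is of this type with probability at least $(\rho/4)(0.34)(0.078)>\rho/200$. With probability tending to one, these pairs contribute at least $\rho m^2/200$.

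The regular pairs contribute at least the sum, over ordered pairs, of

$$\mathbf 1_{\{z_a,z_b\le T,\ \Delta y>0\}}\Big[(\Delta z)_+\mathbf 1_{\{\Delta y+\phi\Delta z<t\}}-(\Delta z)_-\mathbf 1_{\{\Delta y+\phi\Delta z\le t\}}\Big].$$

Put $F(s)=\Pr[0<\Delta y\le s]$. This kernel has mean $\mathbb E[\mathbf 1_{\{z_a,z_b\le T\}}\Delta z\,F(t-\phi\Delta z)]$. The mean vanishes at $\phi=0$ by symmetry. Since $F$ is $\frac12$-Lipschitz and $\mathbb E(\Delta z)^2=2$, the mean is at least $-|\phi|$.

Each of the two terms is a fixed square-integrable function times the indicator of a halfspace. The uniform law of large numbers for U-statistics over such classes (Nolan and Pollard, 1987) says that the averages converge to their means uniformly in $\phi$ and $t$. Hence

$$D(Q)/m^2\ge\rho/200-\rho/1000-o(1)\ge\rho/400.$$

*Case $t=-s<-1$.* If $Q$ contains no regular pair, all its terms are positive. A regular pair in $Q$ has $|\phi\Delta z|\ge s$, so one of its endpoints has $|z|\ge A:=500s/\rho$.

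With probability tending to one, $\max_a|z_a|\le2\sqrt{\log m}$ and $\sum_a|z_a|e^{z_a^2/8}\le2m$. We may therefore assume that $s\le\sqrt{\log m}/1000$. Charge each regular pair to its endpoint with larger $|z|$. The regular pairs then contribute at least

$$-2m\sum_a|z_a|\mathbf 1_{\{|z_a|\ge A\}}\ge-4m^2e^{-A^2/8}.$$

With probability tending to one, at least $\rho m/10$ candidates $a$ have $T<z_a\le T+1$ and $y_a\le0$. Also, at least $me^{-4s^2}/4$ candidates $b$ have $-1\le z_b\le0$ and $y_b>2s$, for all $s$ in our range. The second statement follows from $\Pr[y>2s]\ge e^{-4s^2}\ge m^{-1/4}$ and the Dvoretzky–Kiefer–Wolfowitz inequality.

Each resulting pair $(a,b)$ has $\Delta z\ge1$ and margin less than $1-2s<t$. Therefore

$$D(Q)\ge m^2\big(\rho e^{-4s^2}/40-4e^{-A^2/8}\big)>0.$$

This proves the claim.

Any $\theta$ with $\angle(\theta,u)<\rho/2000$ has the form $\alpha(1,\phi)$ with $\alpha>0$ and $|\phi|\le\rho/1000$. If it lies in the box, its second coordinate is free to move in both directions.

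Suppose that such a $\theta$ minimizes an admissible loss. Optimality in the second coordinate gives numbers $\psi_{ab}\ge0$ with $-\psi_{ab}\in\partial f(\langle\theta,x_a-x_b\rangle)$ and

$$0=\sum_{\mathcal P}\psi_{ab}\,\Delta z=\int_0^\infty D(\{\psi>r\})\,dr.$$

By convexity, each non-empty set $\{\psi>r\}$ is a $t$-set for some $t$. The claim forces every $\psi_{ab}$ to vanish. Some pair has negative margin, so $f$ attains its minimum at a negative point. Since $f$ is non-increasing, $f(0)=\inf f$, a contradiction.

For $\mathsf{LP3}$, the function $S_\eta$ is Lipschitz in $\theta_2$ with constant $\sum_a|z_a|$. This is at most $m$ with probability tending to one. The right derivative of the penalty in $\theta_2$ is $-\lambda D(Q)$ for an $(\eta/\alpha)$-set $Q$. So the objective has right derivative at most $m-\lambda\rho m^2/400<0$, and $\theta$ is not optimal. ∎

### Proof of Proposition 1

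Greedily remove vertex-disjoint directed triangles from $\mathcal M$ until none remains, and let $K$ be the set of surviving candidates. Each removed triangle contains one of the $k$ unknown candidates. So those candidates and the removed ones number at most $3k$ together.

A tournament with no directed triangle is transitive. Hence $\mathcal M$ is acyclic on $K$, and it orders the survivors of each list completely.

Let $\mathcal P$ consist of $\mathcal M$ restricted to $K$, the pairs of $\mathcal U$, and the arcs leaving any Condorcet winner. A Condorcet winner has no incoming arc and lies on no cycle. The relation $\mathcal U$ is transitive and acyclic, so a cycle of $\mathcal P$ would have to use an arc inside $K$. Shortcutting its stretches outside $K$ would give a cycle of $\mathcal M$ inside $K$. Thus $\mathcal P$ is acyclic, and the other assertions follow from its definition. ∎

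## C Deferred Proofs from Section 4

### Proof of Theorem 3

By Lemma 2, we may assume that $\Lambda(4k)\le CR$ and $\Lambda(m)\le Cm$. In particular, $\|w\|\le C$.

We first bound $\langle w,u\rangle$ from below. Let $s_a^*$ be the signs obtained by ordering each list by $y$. In a list with $k_i$ exceptional candidates, the position of a regular candidate differs by at most $k_i$ between the two orders. Thus at most $3k_i+1$ signs differ, and none differs if $k_i=0$. In total, at most $4k$ signs differ.

Fix in advance $\lfloor q/2\rfloor$ disjoint pairs in each list, giving at least $m/3$ pairs in all. By rearrangement, $\sum_as_a^*y_a$ is at least the sum of $|y_a-y_b|$ over these pairs. Each such difference is at least $1/4$ with probability at least $1/2$, because $y$ has density at most $1$. So with probability at least $1-e^{-cm}$,

$$\langle w,u\rangle\ge\frac1{48}-\frac{2\Lambda(4k)}m\ge\frac1{100}.$$

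Hence $\mathsf{LP0}$ is feasible. By homogeneity, $\langle w,u\rangle\hat\theta$ minimizes $S_0$ on the hyperplane $H=u+w^\perp$. A point $\theta=\beta u+v$ of $H$, with $v\perp u$, satisfies $(\beta-1)\langle w,u\rangle=-\langle w,v\rangle$. Therefore $\|\theta-u\|\le K\|v\|$ for an absolute constant $K$.

Let $A$ be a large absolute constant, and put

$$N=AR,\qquad h=\frac N{mq},\qquad\phi=\frac{16h}{c_1}.$$

If $R/m$ is small enough, then $qh\le1$, $h\le c_1$ and $K\phi\le1/2$. The conclusion of Lemma 3 holds with probability at least $1-2e^{-t}$.

At $u$, with zero margin, every regular pair has non-positive weight. So Lemma 4(b) applies with $\alpha=1$, $s=k$ and $\zeta=0$. For $\theta\in H$ with $\|v\|=\phi$ we have $\beta\le2$, and hence

$$S_0(\theta)-S_0(u)\ge-CRK\phi+\tfrac14c_1^2N\phi>0$$

when $A$ is large.

By convexity, $S_0\le S_0(u)$ on the segment from $u$ to any minimizer. That segment therefore contains no point with $\|v\|=\phi$. So every minimizer has $\|v\|<\phi$ and $\beta\ge1/2$. Its angle with $u$ is at most $2\phi\le CR/(mq)$. ∎

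### Proof of Theorem 4

It suffices to prove the bound for each of its three terms separately. There are at most $mq/2$ within-list pairs.

**The terms involving $k$.** Assume that $k\ge1$. Let $u,u'$ be unit vectors at angle $\psi$, and let $\mathcal P$ be the ranking by $u$.

For $\psi=k/(mq)$, the expected number of pairs that $u$ and $u'$ order differently is at most $k/(2\pi)$. Declare one member of each such pair exceptional for $u'$.

For $\psi=\xi\sqrt{k/m}/5$ with $\xi>0$, the expected number of candidates with $|\langle u-u',x_a\rangle|>\xi/2$ is at most $4k/25$, by Chebyshev's inequality. Declare these exceptional for $u'$.

In both cases, Markov's inequality shows that $\mathcal P$ is $(k,\xi)$-linear along both vectors with probability at least $0.8$. The output is at angle at least $\psi/2$ from one of them. So one of the two vectors has the required property.

**The term involving $d$.** Put $n=d-1$ and $\sigma=\sqrt n/(mq)$. Draw $g\sim\mathcal N(0,I_n)$, let $u$ be the direction of $(1,\sigma g)$, and let $\mathcal P$ be its uncorrupted ranking.

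Write a feature difference as $(\Delta_1,\Delta')\in\mathbb R\times\mathbb R^n$. Given the features, the corresponding comparison is a Bernoulli variable with parameter $\Phi(\Delta_1/(\sigma\|\Delta'\|))$, where $\Phi$ is the Gaussian distribution function. With $H_2$ the binary entropy, its expected entropy is at most

$$\frac{\sigma\,\mathbb E\|\Delta'\|}{\sqrt{4\pi}}\int_{\mathbb R}H_2(\Phi(t))\,dt\le C\sigma\sqrt n.$$

The features are independent of $g$. Summing over pairs, the mutual information $I$ between $g$ and the input is at most $Cmq\sigma\sqrt n=Cn$.

Every ball of radius $r\sqrt n$ has Gaussian measure at most $p=(r\sqrt e)^n$, by the volume bound. For $p<1$, Fano's inequality states that an estimate of $g$ is within distance $r\sqrt n$ with probability at most $(I+\log2)/\log(1/p)$. This is at most $1/4$ for a small absolute $r$.

With probability at least $3/4$ we also have $\|g\|\le2\sqrt n$, so that $\|\sigma g\|\le1$ and $u$ is within $\pi/4$ of the first axis. The map $\theta\mapsto(\theta_2,\dots,\theta_d)/\theta_1$ is Lipschitz on the unit vectors within $\pi/3$ of that axis, with an absolute constant. Thus, for small $c$, an angular error below $c\sigma\sqrt n$ would yield an estimate of $g$ within $r\sqrt n$.

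The angular error is therefore at least $c\sigma\sqrt n=c(d-1)/(mq)$ with probability at least $1/2$. This holds on average over $g$, and so it holds for some fixed $u$. ∎
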